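# Stratify and Couple: Filtering without Lookahead Using Subpolynomially Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters can steer a language model toward a reward by consulting a verifier that scores partial sequences. When the verifier is accurate only up to a constant factor, known filters use a number of particles polynomial in the sequence length $H$. The known lower bound for filters without lookahead is only of order $\log H/\log\log H$. We determine whether polynomial growth is necessary. If the verifier's error is bounded on both sides, it is not: $H^{o(1)}$ particles suffice. The filter is assembled recursively, by stratifying paths according to how much error the verifier has already displayed. If the verifier never underestimates, but its overestimates are bounded only on average, then $H^{\Omega(1)}$ particles are necessary. Both results count particles and leave computation unrestricted.

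## 1 Introduction

Reward-guided generation starts from a base model $q$ over sequences $z$ of length $H$ and a reward $V(z)\ge0$. The goal is a sample from

$$\pi(z)=q(z)V(z)/Z,\qquad Z=\mathbb E_qV(z).$$

For a prefix $v$, write $V(v)=\mathbb E_q[V(z)\mid v]$. Given these values, one could sample $\pi$ one symbol at a time. In practice only an approximation $\hat V$ is available, called a verifier or process reward model.

Sequential Monte Carlo (SMC) tolerates errors in $\hat V$ by carrying many prefixes at once. With a constant-factor verifier, the available guarantees use about $H$ particles or more [3, 9, 12]. Golowich et al. [3] call a filter *myopic* if it chooses its particles at each step without using verifier values from later steps. They prove that myopic filters need $\Omega(\log H/\log\log H)$ particles, and they leave the gap between the two bounds open.

This paper asks: *does the absence of lookahead force polynomially many particles?* The answer depends on which of the two accuracy assumptions of [3] is made.

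Under the constant-factor assumption, the answer is no. We give a myopic filter with $H^{o(1)}$ particles, so the optimal exponent is zero. The construction has a parallel in an idea of Domke and Sheldon [2]: an estimator of a normalizing constant should travel with a *coupling* that turns it into a sampler, and operations such as averaging and stratification should act on both. We compose samplers recursively. On each block of time, paths are split into two strata. One is an easier instance of the same problem. For the other, the verifier has nearly exhausted its allowance of error, which gives a nearly tight bound on the weight of the stratum.

Under the average-case assumption of [3], the answer is yes. We prove a polynomial lower bound, even for the task of finding any sequence with positive reward.

A separate line of work counts *queries* to $\hat V$. There, $o(H^2/\log^2H)$ queries cannot give total variation error $1/10$ with a constant-factor verifier [4, Thm. 1.1]. Any filter with $H^{o(1)}$ particles must therefore read $\hat V$ away from its own particles. Ours reads all values up to the current depth and is not computationally efficient. Its purpose is to isolate the cost of myopia.

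## 2 Setup and Motivation

Prefixes over a finite alphabet form a tree with root $o$. Give each node the weight $m(v)=q(v)\hat V(v)$. Assume $Z>0$ and $\hat V=V$ on complete sequences, so that $\pi(z)=m(z)/Z$. We formalize myopia as follows.

**Definition.** A *myopic filter* produces sets $S_0\subseteq\{o\},S_1,\dots,S_H$. Each element of $S_t$ is a child of an element of $S_{t-1}$. The set $S_t$ is determined by a random seed $\omega$ and the weights at depths at most $t$. At the end, the filter returns an element of $S_H$ or fails. It has $N$ *particles* if always $|S_t|\le N$.

Failure counts toward total variation error. Our two results are the following.

**Theorem 1.** *For each $C\ge1$ there is a constant $c_C$ with the following property. Let $\epsilon\in(0,1)$ and $X=H/\epsilon\ge100$. There is a myopic filter with*

$$N\le\exp\left(c_C\,\frac{\log X\,\log\log\log X}{\log\log X}\right)$$

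*particles whose output is within total variation $\epsilon$ of $\pi$ whenever $V/C\le\hat V\le CV$.*

**Theorem 2.** *There are absolute constants $c>0$ and $d$ with the following property. For every $H$ and every myopic filter with $N$ particles, there is an instance with $d$ symbols and uniform $q$ such that*

$$V\le\hat V,\qquad \mathbb E_q\hat V(z_{1:t})\le\tfrac32Z\ \text{ for all }t,\qquad V(v')\le2V(v)\ \text{ for each child }v'\text{ of }v,\tag{1}$$

*and on which $S_H$ contains a sequence of positive reward with probability at most $2NH^{-c}$.*

Under Eq. (1), the $\chi^2$-divergence of each prefix marginal of $\pi$ from the normalized weights is at most $1/2$, and the action-level coverage of [3] is at most $2$. SMC then reaches any constant accuracy with $O(H^2)$ particles [3, Thm. 1.1]. So the optimal number of particles in that setting is $H^{\Theta(1)}$.

### 2.1 Example

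Let $q$ be uniform on $\{\pm1\}^H$. For $\delta\in(0,1)$ and unknown signs $s_i$, take

$$\hat V(z_{1:t})=\prod_{i<t}(1+\delta s_iz_i).$$

The verifier notices each symbol one step late. A single draw from $q$ has an importance weight with second moment $(1+\delta^2)^{H-1}$. Yet two particles give an exact sample: keep both values of the newest symbol, and choose between them when its factor appears.

This works because the delay is short and known. In general, errors may surface after delays of every length, and the delays may differ from path to path. A filter must find out from the weights which uncertainties have been resolved.

### 2.2 Notation and Conventions

The depth of $v$ is $|v|$, and we identify depth with time. An *antichain* is a set of nodes none of which is an ancestor of another. For a function $f$ and a set $A$, write $f(A)=\sum_{v\in A}f(v)$.

A weighted tree is *$\Gamma$-packed* if $m(A)\le\Gamma m(w)$ for every node $w$ and every antichain $A$ in the subtree at $w$. The assumption of Theorem 1 gives

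$$m(A)\le C\sum_{v\in A}q(v)V(v)\le Cq(w)V(w)\le C^2m(w).$$

Fix an integer $\Gamma\ge\max(2,C^2)$. Constants in $O(\cdot)$ may depend on $\Gamma$. Nodes of weight zero have only descendants of weight zero, and we delete them.

The construction has an integer parameter $L\ge3$. Put

$$\kappa=\frac1{e\Gamma},\qquad h=\frac1{4L^2},\qquad\Gamma_j=1+jh,\qquad J=\frac{\Gamma-1}h,\qquad p=\lceil\log L\rceil .$$

The *width* of a filter is $\max_t\||S_t|\|_p$, where $\|Y\|_p=(\mathbb EY^p)^{1/p}$. Poisson points are counted with multiplicity, and every subroutine call has a fresh seed. All proofs are in the appendices.

## 3 The Stratify-and-Couple Framework

We first describe the objects that the recursion passes around, and then the strata that let us compose them with little loss.

### 3.1 Couple

Following [2], an estimator $R(\omega)\ge0$ and a distribution $a(z\mid\omega)$ form a valid estimator-coupling pair if

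$$\mathbb E\,[R(\omega)\,a(z\mid\omega)]=m(z).\tag{2}$$

In [2], the quality of a pair is measured by the gap $\log\mathbb ER-\mathbb E\log R$. We use a worst-case counterpart, a known upper bound on $R$. If $R\le B$, then accepting with probability $R/B$ and drawing from $a$ returns each $z$ with probability exactly $m(z)/B$. We standardize $B$ as follows.

**Definition.** A *sampler* for a tree with root $o$ and horizon $T$ is a myopic filter that returns each node $z$ at depth $T$ with probability $\kappa\,m(z)/m(o)$, and otherwise fails.

A *stopping sampler* is given a tree in which some non-root leaves are marked, with each mark revealed at the depth of its leaf. It returns at most one marked leaf. Each marked $z$ is returned with probability $\kappa\,m(z)/m(o)$, at time $|z|$.

A sampler is thus a pair in the sense of Eq. (2) with $R\in\{0,m(o)/\kappa\}$. A Poisson number of independent samplers produces a Poisson process. The next lemma goes in the other direction.

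**Lemma 3.** *Suppose a Poisson process with intensity $\lambda$, of total mass at most one, is revealed in rounds. Suppose the intensity of each round is known by the end of that round. Then one can select at most one point, at the end of its round, so that each $z$ is selected with probability $\lambda(z)/e$. The rule picks a uniform point of the first nonempty round. It keeps that point if a uniform "keep coin" is below a threshold, which is always at least $1/e$.*

Running samplers over $L$ consecutive blocks gives a valid pair, but loses a factor $\kappa^L$. Repairing this loss by repetition costs $e^{O(L)}$. We can afford that only on instances with a smaller packing constant.

### 3.2 Stratify

Take a $\Gamma_j$-packed tree with $1\le j\le J$. Cut its horizon $T$ into at most $L$ blocks, with boundaries $0=t_0<t_1<\dots$. Define

$$\ell_t(w)=\max\{m(A):A\text{ is an antichain in the subtree at }w\text{ with all depths}\le t\},$$

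and put $\ell=\ell_T$. The function $\ell_t$ is known at time $t$, is nondecreasing in $t$, and lies between $m$ and $\Gamma_jm$. Once it comes close to $\Gamma_jm$, it can hardly change again.

Fix a node $u$ at the start $t_s$ of a block. For $t_s\le t\le t_{s+1}$, consider the nodes $w$ in the subtree at $u$ with

$$|w|<t\quad\text{and}\quad\ell_t(w)>(\Gamma_j-2h)\,m(w).$$

Let $D_t(u)$ consist of those that have no other such node as an ancestor. A node at depth $t$ in the subtree at $u$ is *hot* if it descends from $D_t(u)$, and *cold* otherwise. These labels are relative to the block, and $u$ begins cold. Within the block, children of hot nodes are hot. An *entry* is a hot node with a cold parent.

**Lemma 4.** *Keep the cold nodes and the entries in the subtree at $u$. Multiply the weight of each entry by $\theta=h/\Gamma$. The resulting tree is $\Gamma_{j-1}$-packed.*

So cold paths form an easier instance. For hot paths, let $G(u)$ be the set of hot nodes at the end of the block, and define the *reservation*

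$$r_t(u)=(1+3h)\,\ell_t(D_t(u))+h\,m(u),\qquad r(u)=r_{t_{s+1}}(u).$$

We regard each such $u$ as a *stratum* with contents $G(u)$. Each node $z$ at depth $T$ is a terminal stratum, with $r(z)=m(z)$. There is also an initial stratum $*$, with $G(*)=\{o\}$ and $r(*)=\Gamma m(o)$.

For a node $v$ on a boundary, let $\mathcal C(v)$ be the set of boundary nodes reached from $v$ through zero or more entirely cold blocks. The *successors* of a nonterminal stratum $\sigma$ are the elements of $\bigcup_{v\in G(\sigma)}\mathcal C(v)$. Each terminal $z$ is joined to $*$ by a chain of at most $L+1$ successor links. This chain passes through the starts of those blocks in which the path to $z$ turns hot.

**Lemma 5.** *The reservations satisfy the following.*

1. *$r_t(u)$ is nondecreasing in $t$, and $h\,m(u)\le r_t(u)\le2\Gamma m(u)$. The entries below $u$ of depth at most $t$ have total $m$-weight at most $r_t(u)$.*
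2. *$m(G(\sigma))\le r(\sigma)$, and $r(\mathcal C(v))\le2\Gamma m(v)$.*
3. *The reservations of the successors of $\sigma$ sum to at most $e^{1/L}r(\sigma)$.*

Part 3 is the reason for stratifying. A step from node to node may lose a constant factor. A step from stratum to stratum loses only $e^{1/L}$, so an entire chain loses a constant.

### 3.3 Example

In Sec. 2.1, take a node $w$ whose last symbol agrees with its sign. Consider the antichain that stops at the next disagreement. It shows that $\ell_t(w)/m(w)$ approaches $(1+\delta)/(1-\delta)$ geometrically fast, and the tree is packed with this constant. If $\Gamma_j$ has this value, nearly every path in a long block is hot. The value of each node at the end of the block is still uncertain by a constant factor, but the stratum as a whole has an almost exact reservation.

## 4 Deriving Samplers

We construct samplers and stopping samplers for all $\Gamma_j$-packed trees with horizon at most $L^n$, by induction on $n$ and $j$. Let $W(n,j)$ and $W'(n,j)$ be their worst-case widths.

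Both widths are one if $n=0$, since the output can be drawn directly. They are also one if $j=0$. In that case a single particle moves from $v$ to its child $v'$ with probability $m(v')/m(v)$ and otherwise dies. On reaching an eligible output, it is returned with probability $\kappa$.

### 4.1 Stopping Samplers

Stopping samplers come from ordinary ones by treating each block independently.

**Lemma 6.** *For $n,j\ge1$,*

$$W'(n,j)\le O(\log L)\,\big[L\,W(n,j)+W'(n-1,j)\big].$$

### 4.2 Moving between Strata

Use blocks of length at most $L^{n-1}$. A call with parameters $(n-1,j)$ is *full*. A call with parameters $(n-1,j-1)$ is *cheap*. Put

$$b=\log(L+1),\qquad\nu=2e\Gamma b,\qquad y_0=\frac{\nu}{2\Gamma\kappa^2\theta},\qquad\rho_t(u)=\frac{r_t(u)}{2\Gamma m(u)},\qquad\rho(u)=\frac{r(u)}{2\Gamma m(u)}.$$

A *population* for $\sigma$ is a Poisson process on $G(\sigma)$ with intensity $\nu\,m(v)/r(\sigma)$. Its points are *members*.

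**Algorithm A** (Choose a successor of a populated stratum)

- Each member $v$ draws *candidates*, a Poisson process on $\mathcal C(v)$ with intensity $m(u)/m(v)$.
- Each candidate $u$ draws $U$ uniformly from $[0,1]$, and *fires* if $U\le\rho(u)$.
- Each member applies Lemma 3 to its fired candidates, with one round per boundary. A selected candidate is a *nominee*.
- Choose a nominee uniformly. Fail if there is none.

Whether $u$ fires is known only at the end of its block. By then it is too late to start a population. We therefore start one for every nonterminal candidate and thin it as the reservation grows.

**Algorithm B** (Populate a candidate $u$)

- Index *trials* by the points $y\ge0$ of a unit-rate Poisson process. At time $t$, retain only those with $y\le y_0/\max(U,\rho_t(u))$.
- Each trial runs a cheap stopping sampler on the tree of Lemma 4, with the entries marked.
- If it returns an entry, run a full sampler from that entry to the end of the block.
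- The outputs of the retained trials form the population.

Starting at $*$, we repeat Algorithm A until it fails or reaches a terminal stratum. Appendix B shows how to do this myopically with few full calls alive at any time.

**Lemma 7.** *For $n,j\ge1$,*

$$W(n,j)\le O(\log^8L)\,W(n-1,j)+e^{O(L)}\big[W(n-1,j-1)+W'(n-1,j-1)\big].$$

Multiplying the horizon by $L$ thus costs only a power of $\log L$. The larger factor $e^{O(L)}$ is paid only when $j$ decreases, which happens at most $J=O(L^2)$ times. Letting $L$ grow slowly with $H$ gives Theorem 1.

## 5 Verifiers with One-Sided Error

The construction above relies on an error allowance that can be exhausted. Under Eq. (1), overestimates are limited only on average, so a minority of paths can keep accumulating them. We use this to prove Theorem 2.

A *pattern* of length $T$ is a nonnegative function $g$ on strings of length at most $T$, equal to one on the empty string. Patterns are concatenated by multiplying their values on consecutive segments. A string is *alive* if its value is positive.

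Let $g_0\equiv1$ have length one. Given a random pattern $g_k$ of length $T_k$, form a *gadget* as follows. Independently draw two copies of $g_k$ and uniform subsets $I,I'\subset[d]$ of sizes $d/4$ and $d/2$. All strings share these draws. The gadget has five stages.

1. Read a symbol $i$.
2. Apply the first copy of $g_k$.
3. Read a symbol $i'$. Double the value if $i\in I$.
4. Apply the second copy of $g_k$ if $i\in I$. Otherwise read $T_k$ symbols without changing the value.
5. Read one symbol. Set the value to zero if $i\in I$ and $i'\in I'$.

The pattern $g_{k+1}$ concatenates $B$ independent gadgets, for an absolute constant $B$.

To survive a gadget reliably, a filter must carry many values of $i$ through the first copy, or many values of $i'$ through the second. Either choice multiplies its cost.

**Lemma 8.** *For suitable absolute constants $d$ and $B$, there are weights $\lambda_k(t)\ge0$ with $\sum_t\lambda_k(t)\le2^{-k}$ such that every myopic filter, run with uniform $q$ and $\hat V=g_k$, satisfies*

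$$\Pr[S_{T_k}\text{ contains an alive string}]\le\sum_{t=1}^{T_k}\lambda_k(t)\,\mathbb E|S_t|.$$

*Here the probability and expectations include the draw of $g_k$.*

## 6 Conclusions

With a constant-factor verifier, myopia does not force polynomially many particles. With an average-case verifier it does. We have not determined the exact order in the first setting. It lies between the $\log H/\log\log H$ of [3] and the bound of Theorem 1, and we do not know whether polylogarithmically many particles suffice.

The closest work is [3], which introduced the question and proved the earlier lower bound. Backtracking also handles constant-factor errors [8, 10], but it returns to earlier depths after seeing later weights, which a myopic filter cannot do. Together with the query bound of [4], Theorem 1 separates two resources: $H^{1+o(1)}$ retained prefixes suffice in total, while nearly $H^2$ verifier values must be read.

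Several ingredients have earlier sources. Estimator-coupling pairs, of which our samplers are a special case, come from [2], and nested SMC uses a related notion of proper weighting [7]. Rejection to an exact law goes back to [5]. The packing condition is of Carleson type, and $\ell_t$ is the Snell envelope of optimal stopping. Induction on the packing constant in small increments is modeled on extrapolation of Carleson measures [1]. The proofs also use reservoir sampling [11] and Khasminskii's moment argument [6].

## A Proofs for the Framework (Sec. 3)

We use the following fact repeatedly. If a Poisson process has intensity $\lambda$ with total mass $x>0$, then a uniformly chosen point equals $z$ with probability

$$\lambda(z)\,\frac{1-e^{-x}}x.\tag{3}$$

**Proof of Lemma 3.** Let $x$ be the mass of the round containing $z$, and let $x'$ be the mass of all earlier rounds. By Eq. (3), a uniform point of the first nonempty round equals $z$ with probability $\lambda(z)\phi$, where $\phi=e^{-x'}(1-e^{-x})/x$. We have $1\ge\phi\ge e^{-x'-x}\ge1/e$. Use the threshold $1/(e\phi)$. ∎

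**Proof of Lemma 4.** Entries are leaves of the new tree, so it suffices to consider a cold node $w$ and an antichain $A\ne\{w\}$ in its subtree. The entries in $A$ have new weight at most $\theta\Gamma m(w)=h\,m(w)$.

Suppose $A$ also has cold elements, and let $t>|w|$ be their greatest depth. Since $w$ has a cold descendant at depth $t$, we have $\ell_t(w)\le(\Gamma_j-2h)m(w)$. This bounds the weight of the cold elements. In either case the total is at most $\Gamma_{j-1}m(w)$. ∎

**Proof of Lemma 5.** Taking the union of maximizing antichains shows that

$$\ell_t(A)\le\ell_t(w)\tag{4}$$

for every antichain $A$ in the subtree at $w$ with depths at most $t$.

Each element of $D_t(u)$ lies in the subtree of an element of $D_{t+1}(u)$. So Eq. (4) shows that $r_t(u)$ is nondecreasing. It also gives $r_t(u)\le((1+3h)\Gamma+h)m(u)\le2\Gamma m(u)$. The entries of depth at most $t$ form an antichain below $D_t(u)$, so their weight is at most $\ell_t(D_t(u))$. This proves part 1.

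Write $D=D_{t_{s+1}}(u)$. By the definition of $D$, and since $h\le1/6$,

$$\ell(G(u))\le\ell(D)\le\Gamma_jm(D)\le\frac{\Gamma_j}{\Gamma_j-2h}\,\ell_{t_{s+1}}(D)\le r(u).$$

Hence $m(G(\sigma))\le\ell(G(\sigma))\le r(\sigma)$. The same inequalities hold for $\sigma=*$.

Let $F$ be the set of cold nodes below $u$ at the end of the block. The sets $D$ and $F$ are disjoint, and their union is an antichain. So

$$r(u)+\ell(F)\le(1+3h)\big(\ell(D)+\ell(F)\big)+h\,m(u)\le(1+4h)\,\ell(u).$$

We have $r(\mathcal C(u))=r(u)+\sum_{v\in F}r(\mathcal C(v))$, and $r(\mathcal C(z))=\ell(z)$ at depth $T$. Backward induction over blocks gives

$$r(\mathcal C(v))\le(1+4h)^L\ell(v)\le e^{1/L}\ell(v)\le2\Gamma m(v).$$

This completes part 2. Summing the bound $e^{1/L}\ell(v)$ over $v\in G(\sigma)$ gives part 3. ∎

## B Proofs for Deriving Samplers (Sec. 4)

Two moment bounds are used throughout. Let $k\ge1$ be an integer.

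- A Poisson variable $Y$ with mean $\lambda$ has $\|Y\|_k\le\lambda+k$. This follows by induction from $\mathbb EY^k=\lambda\,\mathbb E(Y+1)^{k-1}$.
- Suppose that, given some information which determines $Y$, each of $Y$ summands has conditional $k$-norm at most $w$. Then their sum has $k$-norm at most $w\|Y\|_k$, by Minkowski's inequality applied conditionally.

The particle set of a composite filter is the union of the particle sets of its calls. Every call starts at the root or at the output of another call, so the parent condition holds.

### B.1 Proof of Lemma 6

Use at most $L$ blocks of length at most $L^{n-1}$. For each block independently, start a Poisson number of runs with mean $1/(\Gamma\kappa^2)$. Each run uses a sampler from the root to the start of that block. If this returns an unmarked node, the run continues with a stopping sampler within the block.

A given run returns a marked leaf $z$ of its block with probability $\kappa^2m(z)/m(o)$. Together, the outputs form a Poisson process with intensity $m(z)/(\Gamma m(o))$. Its mass is at most one, because the marked leaves form an antichain. Apply Lemma 3 with one round per time step.

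At any time, at most $L$ batches of samplers and one batch of stopping samplers contribute particles. The size of each batch has $p$-norm $O(\log L)$. ∎

### B.2 Proof of Lemma 7

**Candidates.** To obtain the candidates $k$ blocks beyond a member $v$, start a Poisson number of runs with mean $\kappa^{-k}$. Each run applies cheap samplers to the cold trees of $k$ consecutive blocks, as Lemma 4 permits. It ends at a given $u\in\mathcal C(v)$ on that boundary with probability $\kappa^km(u)/m(v)$. Independent batches for the different $k\ge0$ give the required Poisson process.

**Populations.** Each $v\in G(u)$ has exactly one entry on its path from $u$. So a trial of Algorithm B ends at $v$ with probability $\kappa^2\theta\,m(v)/m(u)$. The cutoff on $y$ never increases, by Lemma 5. If the candidate fires, the final cutoff is $y_0/\rho(u)$. The retained outputs are then Poisson with intensity

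$$\frac{y_0}{\rho(u)}\,\kappa^2\theta\,\frac{m(v)}{m(u)}=\frac{\nu\,m(v)}{r(u)}.$$

Trials play no part in choosing a candidate. Hence this remains the law of the population given that the candidate is chosen.

**The output law.** The fired candidates of a member $v$ are Poisson with intensity $r(u)/(2\Gamma m(v))$. By Lemma 5, the total mass is at most one. So $v$ nominates $u$ with probability $r(u)/(2e\Gamma m(v))$.

The members act independently and each nominates at most one candidate. Therefore the nominees of $\sigma$ are Poisson with intensity $b\,r(u)/r(\sigma)$. Write their total mass as $bx$, where $x\le e^{1/L}$ by Lemma 5. The function $(1-e^{-bx})/x$ is decreasing. By Eq. (3), Algorithm A chooses $u$ with probability

$$\frac{r(u)}{r(\sigma)}\cdot\frac{1-e^{-bx}}x\ \ge\ \frac{r(u)}{r(\sigma)}\cdot e^{-1/L}\frac L{L+1}.$$

Along the chain from $*$ to $z$, the reservations telescope. There are at most $L+1$ links, so

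$$\Pr[\text{output}=z]\ \ge\ e^{-3/2}\cdot\frac14\cdot\frac{m(z)}{\Gamma m(o)}\ \ge\ \frac{m(z)}{20\,\Gamma m(o)}.\tag{5}$$

At time $T$ the whole tree is known, so the exact output probabilities can be computed. Reject outputs so that each probability equals the right side of Eq. (5). Run a Poisson number of copies with mean $20$, and apply Lemma 3 with a single round. This gives the law required of a sampler.

**A myopic schedule.** Round $s$ takes place during the block beginning at $t_s$, and concerns the candidates at depth $t_s$. A last round, which takes no time, concerns terminal candidates. A member retires after the first round in which one of its candidates fires.

Maintain a chain $\sigma_0=*,\sigma_1,\dots$ of populated strata, where $\sigma_{i+1}$ is uniform among the nominees of $\sigma_i$ so far. At the start of a round, draw the variables $U$ for its candidates and fresh keep coins for the members. Also draw a uniform *switch coin* for each stratum.

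Suppose $\sigma_i$ ends the round with $k\ge1$ new nominees and $k'$ nominees in total. It switches to a uniform new nominee if its switch coin is at most $k/k'$. The first stratum that switches discards the rest of the chain and appends its new choice.

This reservoir rule makes each final choice uniform among all nominees. The choices of a stratum do not depend on later strata in the chain. Every stratum of the final chain has been run since it was appended. The output therefore has the law computed above.

We also discard work early. At time $t$ within a round, call $\sigma_i$ *decided* if both of the following hold:

- Some unretired member has keep coin at most $1/e$ and has a candidate in this round with $U\le\rho_t(u)$.
- The switch coin is at most $1/n_i$, where $n_i$ is the size of the population of $\sigma_i$.

Since $\rho_t$ is nondecreasing, that member will nominate in this round. Since $k'\le n_i$, the stratum will switch. We may therefore drop all later strata at once without changing the output. Every operation at time $t$ uses only weights at depths at most $t$.

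**Counting full calls.** Fix a time $t$. Condition on the history at the start of its round, including the locations of the candidates but excluding the fresh variables for this round. Let $Y_i$ be the number of retained trials of $\sigma_i$ that have started a full call by time $t$, ignoring early discards. Let $E_i$ be the event that $\sigma_i$ is decided. The pairs $(Y_i,E_i)$ are conditionally independent.

Given its variable $U$, a candidate $u$ contributes a Poisson number to $Y_i$. By Lemma 5, the mean is at most

$$\frac{y_0}{\max(U,\rho_t(u))}\,\kappa\theta\,\frac{r_t(u)}{m(u)}=\frac\nu\kappa\cdot\frac{\rho_t(u)}{\max(U,\rho_t(u))}\le\frac\nu\kappa.\tag{6}$$

Let $x_i$ be the sum of $\rho_t(u)$ over the current candidates of unretired members of $\sigma_i$. We have $\mathbb E[\rho/\max(U,\rho)]=\rho(1+\log(1/\rho))$ and $\rho_t\ge h/(2\Gamma)$. Thus

$$\Pr[Y_i>0]\le O(\log^2L)\min(1,x_i).$$

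On the other hand, if $n_i\ge1$ then

$$\Pr[E_i]\ge\frac{1-e^{-x_i}}{e\,n_i}\ge\frac{\min(1,x_i)}{2e\,n_i}.$$

If $n_i=0$ then $Y_i=0$. So in all cases $\Pr[Y_i>0]\le\beta\Pr[E_i]$, where $\beta=O(\log^2L)(1+\max_in_i)$ and $\beta\ge1$.

Let $Q$ count the indices $i$ for which $Y_i>0$ and no earlier stratum is decided. For any starting index $i_0$,

$$\sum_{i\ge i_0}\Pr[Y_i>0]\prod_{i_0\le l<i}(1-\Pr[E_l])\le\beta.$$

To bound $\mathbb E\binom Qk$, sum over indices $i_1<\dots<i_k$. Require only that $Y_i>0$ at these indices and that $E_l$ fails at all other indices before $i_k$. Applying the last display $k$ times gives $\mathbb E\binom Qk\le\beta^k$. Hence $\mathbb E(1+1/(2\beta))^Q\le2$, and the conditional $2p$-norm of $Q$ is $O(p\beta)$.

Now remove the conditioning. At most $L+1$ nonterminal strata ever join the chain. Index them by the round in which they join, and imagine that each keeps running after it is discarded. Each has a Poisson number of members with mean at most $\nu$. Each member has a Poisson number of candidates in this round with mean at most $\Gamma$. Together with Eq. (6), the two moment bounds give $2p$-norm $O(\log L)$ for its population size and $O(\log^3L)$ for its number of full calls. Taking a maximum over strata costs a factor $(L+1)^{1/(2p)}=O(1)$. Therefore

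$$\|Q\|_{2p}=O(\log^4L),\qquad\|\max_iY_i\|_{2p}=O(\log^3L).$$

At most $Q\max_iY_i$ full calls are alive at time $t$. By the Cauchy–Schwarz inequality, this number has $p$-norm $O(\log^7L)$. The set of live calls is determined without using the seeds of this round's full calls. So these calls contribute width $O(\log^7L)\,W(n-1,j)$.

**Counting cheap calls.** Ignore all retirements and discards. The number of candidate runs of a member is Poisson with mean at most $(L+1)\kappa^{-L}$. Given $U$, the initial number of trials of a candidate is Poisson with mean at most $2\Gamma y_0/h=O(L^4\log L)$. So the number of cheap calls started in a round has $p$-norm $e^{O(L)}$, and it is determined before their seeds are used.

Finally, the Poisson number of copies of the whole procedure multiplies the width by at most $20+p$. This proves the lemma. ∎

### B.3 Proof of Theorem 1

By Lemmas 6 and 7, there are $K=O(\log^8L)$ and $M=e^{O(L)}$, both at least one, such that

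$$\begin{aligned}W(n,j)&\le K\,W(n-1,j)+M\big[W(n-1,j-1)+W'(n-1,j-1)\big],\\ W'(n,j)&\le KL\,W(n,j)+K\,W'(n-1,j).\end{aligned}$$

Put $\Lambda=3LM$. Induction on $n$ gives

$$W(n,j)\le(2K)^n\Lambda^j,\qquad W'(n,j)\le2KL\,(2K)^n\Lambda^j.$$

Indeed, in each recurrence, each of the two terms is at most half the claimed bound.

Take $L=\max(3,\lceil(\log X)^{1/4}\rceil)$ and $n=\lceil\log H/\log L\rceil$. Since $J=O(L^2)$,

$$\log W(n,J)\le n\log(2K)+O(L^3)=O\!\left(\frac{\log X\,\log\log\log X}{\log\log X}\right).$$

The sampler succeeds with probability $\kappa Z/m(o)\ge\kappa/C$. Given success, its output has law exactly $\pi$. Run $k=\lceil(C/\kappa)\log(2/\epsilon)\rceil$ copies in parallel, and return the output of the first successful one. All copies fail with probability at most $\epsilon/2$.

Abort if the particle set would ever exceed $N=k\,W(n,J)\,(2X)^{1/p}$. By Markov's inequality and a union bound over the $H$ times, this has probability at most $H/(2X)=\epsilon/2$. Since $p=\Omega(\log\log X)$, the number $N$ satisfies the stated bound. ∎

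## C Proofs for One-Sided Error (Sec. 5)

**Proof of Lemma 8.** Set

$$\alpha=8^{-16}/2,\qquad k_0=16/\alpha,\qquad d=4k_0,\qquad\gamma=(\alpha/2)\,4^{-k_0}.$$

Choose $B$ with $(1-\gamma)^{B-1}\le1/8$. For $k=0$, take $\lambda_0(1)=1$. Assume the claim holds for $k$.

We use the following restriction of a filter to a segment. Select particles according to the history before the segment, follow their descendants, and erase their earlier symbols. All selected strings meet the same pattern in the segment. The result is a myopic filter for that pattern, with all randomness outside the segment absorbed into its seed.

Consider first a filter for one gadget. Let $x$ be the sum, over stages 2 and 4, of its expected particle counts weighted by $\lambda_k$. Let $A$ be the set of symbols $i$ carried by alive particles at the end of stage 2. Let $A'$ be the set of symbols $i'$ carried by alive particles with $i\in I$ at the end of stage 4. Apply the induction hypothesis separately to each value of $i$ in stage 2 and each value of $i'$ in stage 4. Within a stage these restrictions use disjoint particles, so

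$$\mathbb E|A|+\mathbb E|A'|\le x.$$

In particular, the filter survives with probability at most $x$. We claim also that

$$\Pr[\text{survival}]\le1-\gamma+\gamma x/8.\tag{7}$$

This is trivial if $x\ge8$. Otherwise, $|A|\le16$ with probability at least $1/2$. No value before stage 3 depends on $I$, so $I$ is independent of $A$. A fixed set of size at most $16$ lies in $I$ with probability at least $((d/4-16)/d)^{16}\ge8^{-16}$. Thus $\Pr[A\subseteq I]\ge\alpha$.

Also $\Pr[|A'|>k_0]\le8/k_0=\alpha/2$. No value before stage 5 depends on $I'$, so $I'$ is independent of $(A,I,A')$. A fixed set of size at most $k_0$ lies in $I'$ with probability at least $((d/2-k_0)/d)^{k_0}=4^{-k_0}$. Hence, with probability at least $\gamma$, both $A\subseteq I$ and $A'\subseteq I'$. On this event no particle survives. This proves Eq. (7).

Now take $B$ gadgets in sequence. Let $P_l$ be the probability of surviving the first $l$, and let $x_l$ be the weighted particle count in gadget $l$. Survival of the first $l-1$ gadgets is independent of gadget $l$. Conditioning on it and applying Eq. (7) gives

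$$P_l\le(1-\gamma)P_{l-1}+\gamma x_l/8,\qquad P_1\le x_1.$$

Therefore

$$P_B\le(1-\gamma)^{B-1}x_1+\frac18\sum_{l=2}^B\gamma(1-\gamma)^{B-l}x_l.$$

The coefficients of the $x_l$ sum to at most $1/4$. Each $x_l$ is a combination of expected particle counts with total weight at most $2\cdot2^{-k}$. The right side thus defines weights $\lambda_{k+1}$ with sum at most $2^{-k-1}$. ∎

**Proof of Theorem 2.** For uniform $z$, every realization $g$ of $g_k$ has three properties:

1. $\mathbb Eg(z)=1$, and $\mathbb E[g(z)\mid v]\in\{0,g(v)\}$ for every prefix $v$.
2. $\mathbb Eg(z_{1:t})\le3/2$ for all $t$.
3. $g(v')\le2g(v)$ for each child $v'$ of $v$.

They hold for $g_0$ and are preserved by concatenation, so it suffices to check a gadget. Given any $i$, stages 3 to 5 have mean multiplier one. Given $i\in I$ and $i'$, the remaining stages have mean multiplier zero or one. With the induction hypothesis inside each copy, this proves property 1. The mean value is at most $3/2$ in stage 2, equals $5/4$ in stage 3, and is at most $\frac34+\frac14\cdot2\cdot\frac32=\frac32$ in stage 4. This proves property 2. Property 3 is immediate.

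Take $\hat V=g$, with reward $g(z)$. Then $Z=1$ and $V(v)\in\{0,\hat V(v)\}$, so the three properties imply Eq. (1).

Finally, $T_{k+1}=B(2T_k+3)\le5B\,T_k$. Take the largest $k$ with $(5B)^k\le H$, and pad $g_k$ to length $H$ with steps that leave the value unchanged. By Lemma 8, the survival probability averaged over instances is at most $N2^{-k}\le2NH^{-c}$, where $c=\log2/\log(5B)$. On some instance it is no larger than this average. ∎
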